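# Existence and Uniqueness of Robust Nash Equilibria outside a Thin Set of Parameters in a Class of Semialgebraic Multi-Leader-Follower Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a robust multi-leader-follower game, each leader minimizes its cost against the worst response that it considers possible. Hu and Fukushima studied quadratic leaders with compact convex strategy sets who make bilinear payments to one follower. They proved that there is exactly one robust equilibrium if the leaders' Jacobian is positive definite and the follower solves a strictly convex quadratic program with only equality constraints and an uncertain linear term. We keep these assumptions on the leaders and let the follower solve any uniformly strongly convex program, with inequality constraints and with uncertainty in both the objective and the constraints. We require the data to be semialgebraic and the anticipated responses to be bounded. The leaders' problems may then be nonconvex. We prove that a robust equilibrium nevertheless exists and is unique whenever the follower's cost vector is at distance more than $C\kappa^4\delta$ from an algebraic hypersurface of degree at most $C$. Here $\delta$ is explicit and inversely proportional to the leaders' modulus of monotonicity, $\kappa$ measures their direct coupling, and $C$ depends only on the dimensions and on the number and degrees of the defining polynomials. In particular, the bound does not depend on the size of the uncertainty sets. Our general theorem contains that of Hu and Fukushima as the case $\delta=0$. Examples show that the order $\delta$ is optimal for both existence and uniqueness.

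**Key words.** robust optimization, multi-leader-follower game, Nash equilibrium, inequality constraints, semialgebraic geometry

**AMS subject classifications.** 91A10, 91A65, 90C33, 14P10

## 1. Introduction

Many markets have a few large participants who commit themselves first and another who reacts to their decisions. The multi-leader-follower game models this situation. The leaders play a Nash game in which each of them foresees the follower's reaction, and a solution is called a leader-follower (L/F) Nash equilibrium. Substituting the reaction into a leader's cost usually destroys smoothness and convexity, so the standard existence and uniqueness theorems for Nash games seldom apply.

Positive results have therefore relied on special structure. Sherali [19] treated a multi-leader oligopoly, and DeMiguel and Xu [4] a stochastic version of it. Pang and Fukushima [17] showed by example that an equilibrium may fail to exist and proposed convexified models. Kulkarni and Shanbhag [13] obtained existence results from potential functions and shared constraints. Hu and Fukushima [11] proved existence and uniqueness for quadratic games in which the follower's response is affine.

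When the data are uncertain, each player may guard against the worst case. This leads to the robust Nash equilibrium of Aghassi and Bertsimas [1] and Hayashi, Yamashita, and Fukushima [7], whose uniqueness was studied by Nishimura, Hayashi, and Fukushima [14]. Hu and Fukushima [12] introduced the robust L/F Nash equilibrium. Their main result [12, Theorem 4.3] gives existence and uniqueness for quadratic leaders with a positive definite Jacobian and a quadratic follower whose linear term is uncertain. The follower may have only equality constraints, and they point out that inequalities are beyond their framework [12, Remark 4.1].

Later work on inequality-constrained followers has mostly used approximation. Herty, Steffensen, and Thünen [8] considered a follower with a diagonal Hessian and lower bounds, whose response enters all leaders' costs through one common linear term. In this convex setting without uncertainty, they proved existence, together with uniqueness for smoothed games. Hori, Tsuyuguchi, and Fukuda [10] and Hori, Okuno, and Fukuda [9] developed smoothing and penalty reformulations for general games. We know of no extension of the theorem of [12] to general constrained followers.

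In this paper we give such an extension, for exact equilibria of the unsmoothed game. The conclusion cannot hold for every value of the follower's cost vector $c\in\mathbb R^m$, so the question is how large the set $Z$ of exceptional vectors can be. Suppose that the leaders are as in [12], with modulus of monotonicity $\mu>0$. Suppose also that the anticipated follower's problems are $\beta$-strongly convex with bounded responses, and that the data are semialgebraic. We prove that $Z$ lies within distance $C\kappa^4\delta$ of an algebraic hypersurface of degree at most $C$, and that every cube $Q$ of side $\ell$ satisfies

$$
\frac{\operatorname{vol}(Z\cap Q)}{\operatorname{vol}Q}\le \frac{C\kappa^4\delta}{\ell},\qquad \delta=\frac{\rho\|D\|^2}{\beta\mu}.
$$

Here $D$ is the matrix of the payments, $\rho$ bounds the contribution of one leader to the follower's linear term, and $\kappa$ measures the direct coupling between the leaders. The constant $C$, which we do not make explicit, depends on the size of the description of the game but on none of its numerical data.

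For a quadratic follower with polyhedral constraints, one could apply [12] whenever all anticipated responses share one active set. The region left out by that argument does not shrink as $\mu$ grows, and it can cover any given cube when the uncertainty sets are large. Our bound tends to zero as $\mu$ grows with $\kappa$ fixed, however large those sets are. It also covers curved constraints and uncertain Hessians, for which there are no affine pieces to work with.

The proof freezes the aggregate seen by the follower, a standard device in aggregative games [15]. We show that, for most values of the aggregate, the leaders' frozen problems vary slowly, uniformly over the relevant actions of their rivals. This step adapts a selection argument from Pila and Wilkie's proof of the Yomdin–Gromov lemma [18]. The equilibria then correspond to the fixed points of a contraction. Genericity theorems in semialgebraic optimization, such as those of [6], give finiteness and local uniqueness outside a null set. Here the conclusion is global, and the exceptional set may have interior points.

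Section 2 describes the game and collects facts about semialgebraic sets. Section 3 constructs an approximate equilibrium and locates all exact ones. Section 4 proves the main theorem, section 5 gives examples on its sharpness, and section 6 concludes.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\mathbb B(z,r)$ for a closed ball, and $t_+$ for $\max\{t,0\}$. The Jacobian of a mapping $\varphi$ is $\varphi'$. Cubes have edges parallel to the axes.

## 2. Preliminaries

### 2.1. Multi-leader single-follower games with uncertainty

Leader $\nu=1,\dots,N$ chooses $x^\nu\in\mathbb R^{n_\nu}$ and faces the problem

$$
\begin{aligned}
&\underset{x^\nu}{\text{minimize}}&&\tfrac12(x^\nu)^\top H_\nu x^\nu+\sum_{j\ne\nu}(x^\nu)^\top E_{\nu j}x^j+(x^\nu)^\top R_\nu u^\nu+(x^\nu)^\top D_\nu y\\
&\text{subject to}&&x^\nu\in X^\nu .
\end{aligned}\tag{2.1}
$$

Here $H_\nu$ is symmetric, $u^\nu\in U^\nu$ is uncertain, and $y\in\mathbb R^m$ is the follower's strategy. Put $n=\sum_\nu n_\nu$ and $X=\prod_\nu X^\nu$. Let $\mathcal J$ be the matrix with diagonal blocks $H_\nu$ and off-diagonal blocks $E_{\nu j}$, and let $D\in\mathbb R^{n\times m}$ be obtained by stacking the $D_\nu$. The follower receives the total payment $s^\top y$, where $s=D^\top x$.

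We suppose that leader $\nu$ anticipates a response of the form

$$
y=Ks+Y_\nu(s-c,v^\nu),\qquad v^\nu\in V^\nu. \tag{2.2}
$$

Here $K$ is symmetric and positive semidefinite, $c\in\mathbb R^m$ is a parameter, $v^\nu$ is uncertain, and $Y_\nu(\cdot,v^\nu)$ is Lipschitz continuous with a constant $L$. Two cases motivate this form.

*Case A: a general follower with cost vector $c$.* Leader $\nu$ believes that the follower solves

$$
\underset{y}{\text{minimize}}\quad\psi_\nu(y,v^\nu)+c^\top y-s^\top y\qquad\text{subject to}\quad y\in\mathcal Y_\nu(v^\nu), \tag{2.3}
$$

where $\mathcal Y_\nu(v^\nu)$ is nonempty, closed, and convex, and $\psi_\nu(\cdot,v^\nu)-\frac\beta2\|\cdot\|^2$ is finite and convex for a fixed $\beta>0$. The solution is unique and is a $(1/\beta)$-Lipschitz function of $s-c$. Thus (2.2) holds with $K=0$ and $L=1/\beta$.

*Case B: the follower of* [12], *with additional constraints translated by $c$.* In [12] the follower minimizes $\frac12y^\top By+(\bar c+v^\nu-s)^\top y$ over $\mathcal A=\{y\mid Ay+a=0\}$, where $B\succeq\beta I$ and $A$ has full row rank. The solution is $K(s-v^\nu)+y_0$ for a fixed vector $y_0$, where

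$$
K=B^{-1}-B^{-1}A^\top(AB^{-1}A^\top)^{-1}AB^{-1}.
$$

Add the constraint $y-Kc\in\mathcal C$, where $\mathcal C$ is a closed convex set meeting $\mathcal A$. Let $\Pi$ be the projection onto $\mathcal A\cap\mathcal C$ in the norm defined by $B$. Since $AK=0$, the response has the form (2.2) with

$$
Y_\nu(z,v)=\Pi\big(K(z-v)+y_0\big)-Kz .
$$

We may take $L=1/\beta$, because $I-\Pi$ is nonexpansive in that norm and $KBK=K\preceq\beta^{-1}I$. If $\mathcal C=\mathbb R^m$, we have exactly the game of [12]. Then $Y_\nu(z,v)=y_0-Kv$, and we may take $L=0$.

Let $\tilde\Theta_\nu(x)$ be the supremum of the objective in (2.1) over $u^\nu\in U^\nu$ and $v^\nu\in V^\nu$, with $y$ given by (2.2).

**Definition 2.1** (see [12]). *A point $x\in X$ is a robust L/F Nash equilibrium if, for every $\nu$, the strategy $x^\nu$ is a global minimizer of $\tilde\Theta_\nu(\cdot,x^{-\nu})$ on $X^\nu$, where $x^{-\nu}$ denotes the other leaders' strategies.*

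We often say simply *equilibrium*. With all other data fixed, the *exceptional set* $Z$ consists of those $c\in\mathbb R^m$ for which there is no equilibrium or more than one.

### 2.2. Semialgebraic sets

A subset of $\mathbb R^k$ has *complexity at most $d$* if $k\le d$ and it is a Boolean combination of at most $d$ polynomial inequalities of degree at most $d$. The coefficients are unrestricted. The complexity of a mapping is that of its graph. The game has complexity at most $d$ if $N\le d$ and all of $X^\nu$, $U^\nu$, $V^\nu$, and $Y_\nu$ have complexity at most $d$.

Below, *bounded complexity* means complexity bounded in terms of $d$ alone. The letter $C$ denotes positive constants that depend only on $d$ and may change from line to line. We use the following standard facts [2, 5].

* **(S1)** A set defined by a first-order formula of bounded length, from real constants and sets of bounded complexity, has bounded complexity.
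* **(S2)** A set of bounded complexity meets every line in at most $C$ intervals, some of which may be points.
* **(S3)** A subset of $\mathbb R^m\times\mathbb R^k$ of bounded complexity contains the graph of a mapping of bounded complexity defined on its projection to $\mathbb R^m$.
* **(S4)** A mapping of bounded complexity on $S\subseteq\mathbb R^m$ is of class $C^2$ on an open set $O\subseteq S$ of bounded complexity with $\operatorname{vol}(S\setminus O)=0$.

The uniformity in these statements follows by treating the coefficients as additional variables. By (S1), $Y_\nu$ has bounded complexity in Case A if $\psi_\nu$ and $\{(y,v)\mid v\in V^\nu,\ y\in\mathcal Y_\nu(v)\}$ do, and in Case B if $\mathcal C$ and $V^\nu$ do.

Estimates of the following kind are well known; see [21]. We include the short proofs.

**Lemma 2.2.** *Let $Q\subset\mathbb R^m$ be a cube of side $\ell$.*

(a) *If $S\subseteq Q$ has bounded complexity and contains no closed cube of side $r>0$, then $\operatorname{vol}S\le Cr\ell^{m-1}$.*

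(b) *Let $O\subseteq Q$ be open, and let $\varphi$ be a $C^1$ mapping of bounded complexity from $O$ into a ball of radius $W$. Then, for every $\tau>0$,*
$$\operatorname{vol}\{z\in O\mid\|\varphi'(z)\|\ge\tau\}\le CW\ell^{m-1}/\tau .$$

*Proof.* (a) Put $S_0=S$ and $S_i=\{z\mid z+[0,r]e_i\subseteq S_{i-1}\}$, where $e_i$ is the $i$th unit vector. These sets have bounded complexity, and $S_m$ is empty. On a line parallel to $e_i$, the set $S_{i-1}$ consists of at most $C$ intervals. Each loses length at most $r$ in passing to $S_i$. By Fubini's theorem, $\operatorname{vol}(S_{i-1}\setminus S_i)\le Cr\ell^{m-1}$. Now sum over $i$.

(b) On a line parallel to $e_i$, the sets where $\partial_i\varphi_j>0$ and where $\partial_i\varphi_j<0$ consist of at most $C$ intervals. The integral of $|\partial_i\varphi_j|$ over each is at most $2W$. Hence $\int_O\|\varphi'\|\le CW\ell^{m-1}$, and Markov's inequality applies. ∎

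## 3. Existence of an approximate robust L/F Nash equilibrium

In this section we construct an approximate equilibrium for every $c$ and show that all exact equilibria are close to it. The data need not be semialgebraic here.

*Assumption* 3.1. The following conditions hold.

(a) Each $X^\nu$ is nonempty, compact, and convex. The sets $U^\nu$ and $V^\nu$ are nonempty and compact.

(b) There is $\mu>0$ such that $x^\top\mathcal Jx\ge\mu\|x\|^2$ for all $x\in\mathbb R^n$.

(c) For each $\nu$, the set $Y_\nu(0,V^\nu)$ is bounded, and $Y_\nu(\cdot,v)$ is $L$-Lipschitz for all $v\in V^\nu$.

Define

$$
M=\mathcal J+DKD^\top+\operatorname{diag}(D_1KD_1^\top,\dots,D_NKD_N^\top).
$$

Then $x^\top Mx\ge\mu\|x\|^2$. Let $\mathcal E$ be the matrix $M$ with its diagonal blocks $M_{\nu\nu}$ replaced by zero. The quantities in our estimates are

$$
\rho=\max_\nu\max_{w\in X^\nu}\|D_\nu^\top w\|,\qquad\lambda=L\rho,\qquad\delta=\frac{\lambda\|D\|^2}{\mu},\qquad\kappa=1+\frac{\|\mathcal E\|}{\mu}. \tag{3.1}
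$$

For $w\in\mathbb R^{n_\nu}$ and $z\in\mathbb R^m$, put

$$
g_\nu(w,z)=\sup_{u\in U^\nu}w^\top R_\nu u+\sup_{v\in V^\nu}w^\top D_\nu Y_\nu(z,v),\qquad f_\nu(w,z)=\tfrac12w^\top M_{\nu\nu}w+g_\nu(w,z).
$$

Then

$$
\tilde\Theta_\nu(x)=f_\nu(x^\nu,D^\top x-c)+(x^\nu)^\top(\mathcal Ex)^\nu . \tag{3.2}
$$

The function $g_\nu(\cdot,z)$ is finite and convex, so $f_\nu(\cdot,z)$ is $\mu$-strongly convex. For $w\in X^\nu$, both functions are $\lambda$-Lipschitz in $z$. Note that $\tilde\Theta_\nu$ need not be convex in $x^\nu$, because $x^\nu$ also enters the second argument of $f_\nu$.

We now freeze that argument. Define

$$
\Psi_\nu(p,z)=\min_{w\in X^\nu}\{f_\nu(w,z)+p^\top w\},
$$

and let $\xi_\nu(p,z)$ be the unique minimizer.

**Proposition 3.2.** *Under Assumption 3.1, $\Psi_\nu(p,\cdot)$ is $\lambda$-Lipschitz. Moreover, for all $p,\tilde p,z,\tilde z$ and all $w\in X^\nu$,*

$$
f_\nu(w,z)+p^\top w\ge\Psi_\nu(p,z)+\tfrac\mu2\|w-\xi_\nu(p,z)\|^2, \tag{3.3}
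$$

$$
\|\xi_\nu(\tilde p,\tilde z)-\xi_\nu(p,z)\|\le\|\tilde p-p\|/\mu+\sqrt{2\lambda\|\tilde z-z\|/\mu}, \tag{3.4}
$$

$$
-\tfrac1{2\mu}\|\tilde p-p\|^2\le\Psi_\nu(\tilde p,z)-\Psi_\nu(p,z)-\xi_\nu(p,z)^\top(\tilde p-p)\le0. \tag{3.5}
$$

*Proof.* A minimum of $\lambda$-Lipschitz functions is $\lambda$-Lipschitz, and (3.3) follows from strong convexity.

Let $\Delta$ be the left side of (3.4). Apply (3.3) at $(p,z)$ and at $(\tilde p,\tilde z)$, each time taking $w$ to be the other minimizer. Adding gives $\mu\Delta^2\le\|\tilde p-p\|\Delta+2\lambda\|\tilde z-z\|$, which implies (3.4).

The upper bound in (3.5) follows by using $\xi_\nu(p,z)$ as a trial point for $\Psi_\nu(\tilde p,z)$. For the lower bound, put $b=\xi_\nu(\tilde p,z)-\xi_\nu(p,z)$. By (3.3), the middle expression is at least $\frac\mu2\|b\|^2+(\tilde p-p)^\top b\ge-\|\tilde p-p\|^2/(2\mu)$. ∎

The frozen problems together form a strongly monotone game, which we perturb by a linear term $\eta$.

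**Lemma 3.3.** *Let Assumption 3.1 hold.*

(a) *For every $\eta\in\mathbb R^n$ and $z\in\mathbb R^m$, the system*

$$
x^\nu=\xi_\nu\big((\mathcal Ex+\eta)^\nu,z\big),\qquad\nu=1,\dots,N, \tag{3.6}
$$

*has a unique solution $\chi(\eta,z)$, and*

$$
\|\chi(\tilde\eta,\tilde z)-\chi(\eta,z)\|\le\|\tilde\eta-\eta\|/\mu+\sqrt{2N\lambda\|\tilde z-z\|/\mu}. \tag{3.7}
$$

(b) *If $x$ is an equilibrium for the parameter $c$, then $x=\chi(\eta,D^\top x-c)$ for some $\eta$ with $\|\eta^\nu\|\le\lambda\|D\|$ for all $\nu$.*

*Proof.* (a) A solution exists by (3.4) and Brouwer's theorem. By the optimality conditions of the convex problems in (3.6), any solution $x$ satisfies

$$
(Mx+\eta)^\top(\tilde x-x)+\sum_\nu\big[g_\nu(\tilde x^\nu,z)-g_\nu(x^\nu,z)\big]\ge0\qquad\text{for all }\tilde x\in X.
$$

Take $\tilde x$ to be a solution for $(\tilde\eta,\tilde z)$, and add the corresponding inequality for $\tilde x$. We obtain

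$$
\mu\|\tilde x-x\|^2\le\|\tilde\eta-\eta\|\,\|\tilde x-x\|+2N\lambda\|\tilde z-z\|.
$$

This gives uniqueness and (3.7).

(b) Put $z=D^\top x-c$. A deviation from $x^\nu$ to $w$ moves $z$ by at most $\|D\|\|w-x^\nu\|$. By (3.2) and the Lipschitz property, $x^\nu$ therefore minimizes the convex function

$$
w\mapsto f_\nu(w,z)+w^\top(\mathcal Ex)^\nu+\lambda\|D\|\,\|w-x^\nu\|
$$

on $X^\nu$. The sum rule for subdifferentials yields a vector $\eta^\nu$ with $\|\eta^\nu\|\le\lambda\|D\|$ for which (3.6) holds. ∎

The next result is a nonsmooth counterpart of familiar comparisons between Nash and Wardrop equilibria; see, e.g., [16].

**Theorem 3.4.** *Let Assumption 3.1 hold. For every $c$ there is $\bar z\in\mathbb R^m$ such that*

$$
c=D^\top\chi(0,\bar z)-\bar z. \tag{3.8}
$$

*For any such $\bar z$, the point $\bar x=\chi(0,\bar z)$ has the following properties.*

(a) *No leader can gain more than $\lambda\delta/2$ by deviating from $\bar x$.*

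(b) *Every equilibrium $x$ satisfies $\|x-\bar x\|\le4N\lambda\|D\|/\mu$.*

*In particular, if $\delta=0$, then $\bar x$ is the unique equilibrium.*

*Proof.* The continuous mapping $z\mapsto D^\top\chi(0,z)-c$ sends the compact convex set $D^\top X-c$ into itself. Any of its fixed points satisfies (3.8).

By (3.3), a deviation of length $\Delta$ from $\bar x^\nu$ changes the cost of leader $\nu$ by at least $\frac\mu2\Delta^2-\lambda\|D\|\Delta\ge-\lambda\delta/2$. This proves (a).

For (b), put $r=\|x-\bar x\|$ and $\sigma=\lambda\|D\|/\mu$. Since $\|D^\top x-c-\bar z\|\le\|D\|r$, Lemma 3.3 gives $r\le\sqrt N\sigma+\sqrt{2N\sigma r}$. If $r>4N\sigma$, the right side is less than $r/4+r/\sqrt2<r$, a contradiction.

Finally, $\delta=0$ implies $\lambda\|D\|=0$, so both bounds vanish. ∎

## 4. An existence and uniqueness result for robust L/F Nash equilibria

Let Assumption 3.1 hold and let $\delta>0$. We measure $x$ in units of $\delta/\|D\|$, the vectors $z$ and $c$ in units of $\delta$, and costs in units of $\lambda\delta$. This replaces $M$ by $M/\mu$ and $D$ by $D/\|D\|$. It preserves the form (3.2), the number $\kappa$, and bounded complexity. Until the statement of Theorem 4.5 we may thus assume

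$$
\mu=\lambda=\|D\|=\delta=1,\qquad\kappa=1+\|\mathcal E\|. \tag{4.1}
$$

Estimate (3.4) gives only Hölder continuity in $z$. We single out the points at which the dependence on $z$ is much better.

**Definition 4.1.** *Let $\varepsilon>0$. A pair $(p,z)$ is $\varepsilon$-regular for leader $\nu$ if there is $\zeta\in\mathbb R^m$ such that, for all sufficiently small $h\in\mathbb R^m$,*

$$
\|\xi_\nu(p,z+h)-\xi_\nu(p,z)\|\le\varepsilon\|h\|,\qquad
|\Psi_\nu(p,z+h)-\Psi_\nu(p,z)-\zeta^\top h|\le\tfrac{\varepsilon^2}2\|h\|^2 .
$$

**Lemma 4.2.** *Let $\mathcal P$ be convex, let $\Omega$ be open and convex, and suppose that every pair in $\mathcal P\times\Omega$ is $\varepsilon$-regular for leader $\nu$. Then $G_\nu=\nabla_z\Psi_\nu$ exists on $\mathcal P\times\Omega$. On this set, $\|G_\nu\|\le1$ and*

$$
\|\xi_\nu(p,\tilde z)-\xi_\nu(p,z)\|\le\varepsilon\|\tilde z-z\|, \tag{4.2}
$$

$$
\|G_\nu(\tilde p,\tilde z)-G_\nu(p,z)\|\le\varepsilon\|\tilde p-p\|+\varepsilon^2\|\tilde z-z\|. \tag{4.3}
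$$

*Proof.* The gradient exists by Definition 4.1, and its norm is at most one because $\Psi_\nu(p,\cdot)$ is 1-Lipschitz. The first inequality of the definition holds at every point of the segment from $z$ to $\tilde z$, which gives (4.2).

By the second inequality, each of the functions $\frac{\varepsilon^2}2\|\cdot\|^2\pm\Psi_\nu(p,\cdot)$ is supported locally from below by an affine function at every point of $\Omega$. A continuous function with this property is convex. Otherwise its excess over some chord would have a positive maximum. At the first maximizer along the chord, the local supporting line of the excess would be horizontal, so the excess would be locally constant, which is impossible.

Consequently, the mollifications of $\Psi_\nu(p,\cdot)$ have Hessians between $-\varepsilon^2I$ and $\varepsilon^2I$, and $G_\nu(p,\cdot)$ is $\varepsilon^2$-Lipschitz on $\Omega$. Finally, (3.5) gives

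$$
\Psi_\nu(\tilde p,z)-\Psi_\nu(p,z)=\int_0^1\xi_\nu\big(p+\tau(\tilde p-p),z\big)^\top(\tilde p-p)\,d\tau .
$$

By (4.2), this is an $\varepsilon\|\tilde p-p\|$-Lipschitz function of $z$. Hence (4.3) holds. ∎

We next show that regularity on a ball of fixed radius implies global existence and uniqueness.

**Proposition 4.3.** *Let $c$ and $\bar z$ satisfy (3.8), and put $\bar x=\chi(0,\bar z)$. Let*

$$
\varepsilon=\frac1{4\sqrt N\kappa},\qquad\mathcal P^\nu=\mathbb B\big((\mathcal E\bar x)^\nu,4N\kappa\big),\qquad\Omega=\operatorname{int}\mathbb B(\bar z,4N+9).
$$

*Suppose that, for each $\nu$, every pair in $\mathcal P^\nu\times\Omega$ is $\varepsilon$-regular for leader $\nu$. Then the game with parameter $c$ has exactly one equilibrium.*

*Proof.* We shall repeatedly use the following observation. If $\|x-\bar x\|\le4N$ and $\|\zeta\|\le1$, then

$$
D^\top x-c\in\mathbb B(\bar z,4N)\qquad\text{and}\qquad(\mathcal Ex)^\nu+D_\nu\zeta\in\mathcal P^\nu. \tag{4.4}
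$$

*Step 1: a sufficient condition for a best response.* Fix $\nu$ and $x\in X$ with $\|x-\bar x\|\le4N$. Put $z=D^\top x-c$, $\pi=(\mathcal Ex)^\nu$, and $t=z-D_\nu^\top x^\nu$. The cost of a strategy $w$ against $x^{-\nu}$ is $f_\nu(w,t+D_\nu^\top w)+\pi^\top w$.

Suppose that $\zeta\in\mathbb B(0,1)$, $\hat z\in\mathbb B(z,4)$, and $\hat w$ satisfy

$$
\hat w=\xi_\nu(p,\hat z),\qquad\zeta=G_\nu(p,\hat z),\qquad\hat z=t+D_\nu^\top\hat w,\qquad\text{where }p=\pi+D_\nu\zeta. \tag{4.5}
$$

We claim that $\hat w$ is the unique best response to $x^{-\nu}$.

Let $w\in X^\nu$ with $\Delta=\|w-\hat w\|>0$, and put $\tilde z=t+D_\nu^\top w$. Then $\|\tilde z-\hat z\|\le\Delta$. The cost of $w$ minus the cost of $\hat w$ equals

$$
\Gamma=f_\nu(w,\tilde z)+p^\top w-\Psi_\nu(p,\hat z)-\zeta^\top(\tilde z-\hat z).
$$

If $\Delta>4$, we use $f_\nu(w,\tilde z)\ge f_\nu(w,\hat z)-\Delta$ and (3.3) at $(p,\hat z)$. This gives $\Gamma\ge\frac12\Delta^2-2\Delta>0$.

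If $\Delta\le4$, then $\tilde z\in\Omega$. Now (3.3) at $(p,\tilde z)$, followed by (4.2) and (4.3), gives

$$
\begin{aligned}
\Gamma&\ge\tfrac12\|w-\xi_\nu(p,\tilde z)\|^2+\Psi_\nu(p,\tilde z)-\Psi_\nu(p,\hat z)-\zeta^\top(\tilde z-\hat z)\\
&\ge\tfrac12(1-\varepsilon)^2\Delta^2-\tfrac12\varepsilon^2\Delta^2>0,
\end{aligned}
$$

because $\varepsilon\le1/4$. This proves the claim.

*Step 2: the condition holds at every equilibrium.* Let $x$ be an equilibrium. By Theorem 3.4, $\|x-\bar x\|\le4N$, so we may use the notation of Step 1. By Lemma 3.3(b), $x^\nu=\xi_\nu(\pi+\eta^\nu,z)$ with $\|\eta^\nu\|\le1$. On $\mathbb B(0,1)\times\mathbb B(z,4)$, consider the continuous mapping

$$
(\zeta,\hat z)\mapsto\Big(G_\nu(\pi+D_\nu\zeta,\hat z),\ t+D_\nu^\top\xi_\nu(\pi+D_\nu\zeta,\hat z)\Big).
$$

By (3.4) and (4.2), we have $\|\xi_\nu(\pi+D_\nu\zeta,\hat z)-x^\nu\|\le2+4\varepsilon\le3$. Hence the mapping sends its domain into itself, and Brouwer's theorem provides a solution of (4.5). Since $x^\nu$ is a best response, Step 1 forces $\hat w=x^\nu$ and therefore $\hat z=z$.

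*Step 3: a fixed point formulation.* Let

$$
\mathcal K=\{(\zeta,z)\mid\zeta=(\zeta^1,\dots,\zeta^N),\ \|\zeta^\nu\|\le1\text{ for all }\nu,\ \|z-\bar z\|\le4N\}.
$$

For $(\zeta,z)\in\mathcal K$, put

$$
\eta=(D_\nu\zeta^\nu)_{\nu=1}^N,\qquad x=\chi(\eta,z),\qquad p=\mathcal Ex+\eta, \tag{4.6}
$$

and define

$$
T(\zeta,z)=\Big(\big(G_\nu(p^\nu,z)\big)_{\nu=1}^N,\ D^\top x-c\Big).
$$

By (3.7), $\|x-\bar x\|\le\sqrt N+\sqrt8\,N\le4N$. Thus (4.4) shows that $T$ is well defined and maps $\mathcal K$ into itself.

At a fixed point of $T$, condition (4.5) holds for every leader with $\hat w=x^\nu$ and $\hat z=z$. By Step 1, the associated $x$ is an equilibrium. By Step 2, every equilibrium arises from a fixed point in this way. It remains to prove that $T$ is a contraction.

*Step 4: the contraction estimate.* We use the norm $\|\zeta\|+\frac14\|z\|$. Take $(\zeta,z)$ and $(\tilde\zeta,\tilde z)$ in $\mathcal K$, and let $r$ be their distance in this norm. Let $\eta,x,p$ and $\tilde\eta,\tilde x,\tilde p$ be given by (4.6).

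Put $\hat x^\nu=\xi_\nu(p^\nu,\tilde z)$. By (4.2), $\|\hat x-x\|\le\sqrt N\varepsilon\|\tilde z-z\|$. Since $p=\mathcal E\hat x+\eta+\mathcal E(x-\hat x)$, we have

$$
\hat x=\chi\big(\eta+\mathcal E(x-\hat x),\tilde z\big).
$$

Hence (3.7) gives $\|\tilde x-\hat x\|\le\|\tilde\zeta-\zeta\|+\|\mathcal E\|\|\hat x-x\|$. It follows that

$$
\|\tilde x-x\|\le\|\tilde\zeta-\zeta\|+\kappa\sqrt N\varepsilon\|\tilde z-z\|=r,\qquad\|\tilde p-p\|\le\kappa r.
$$

By (4.3), the first components of $T(\zeta,z)$ and $T(\tilde\zeta,\tilde z)$ differ by at most

$$
\varepsilon\kappa r+\sqrt N\varepsilon^2\|\tilde z-z\|\le\tfrac14r+\tfrac1{16}\|\tilde z-z\|\le\tfrac12r .
$$

The second components differ by at most $r$. Thus $T$ is a contraction with constant $3/4$, and it has exactly one fixed point. ∎

Proposition 4.3 requires regularity for all $p$ in a ball simultaneously. The irregular values of $z$ move with $p$, so an estimate for each fixed $p$ would not suffice. As in [18], we select one irregular $p$ for each $z$ and differentiate along the selection.

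**Lemma 4.4.** *Suppose that the game has complexity at most $d$. Let $Q\subset\mathbb R^m$ be a cube of side $\ell$, let $\mathcal P\subset\mathbb R^{n_\nu}$ be a ball of radius $W\ge\sqrt\ell$, and let $\varepsilon>0$. Then the set*

$$
S=\{z\in Q\mid(p,z)\text{ is not }\varepsilon\text{-regular for leader }\nu\text{ for some }p\in\mathcal P\}
$$

*has bounded complexity, and*

$$
\operatorname{vol}S\le C\Big(\frac W\varepsilon+\frac1{\varepsilon^2}\Big)\ell^{m-1}.
$$

*Proof.* We omit the index $\nu$. By (S1), the mappings $\xi$ and $\Psi$, the set of irregular pairs, and $S$ have bounded complexity. By (S3), there is a mapping $p:S\to\mathcal P$ of bounded complexity such that $(p(z),z)$ is never $\varepsilon$-regular. Put

$$
w(z)=\xi(p(z),z),\qquad\varphi(z)=\Psi(p(z),z).
$$

By (S4), the mappings $p$, $w$, and $\varphi$ are $C^2$ on an open set $O\subseteq S$ of bounded complexity and of full measure in $S$. On $O$ define

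$$
\zeta(z)=\nabla\varphi(z)-p'(z)^\top w(z).
$$

This mapping is $C^1$ and has bounded complexity.

Fix $z\in O$. We expand $\xi$ and $\Psi$ in their second argument while keeping the first equal to $p(z)$. By (3.4), as $h\to0$,

$$
\begin{aligned}
\|\xi(p(z),z+h)-\xi(p(z),z)\|&\le\|p(z+h)-p(z)\|+\|w(z+h)-w(z)\|\\
&\le\big(\|p'(z)\|+\|w'(z)\|+o(1)\big)\|h\|.
\end{aligned}\tag{4.7}
$$

Next let

$$
\Phi(h)=\varphi(z+h)-w(z+h)^\top\big(p(z+h)-p(z)\big).
$$

Inequality (3.5), applied at the base point $(p(z+h),z+h)$, gives

$$
|\Psi(p(z),z+h)-\Phi(h)|\le\tfrac12\|p(z+h)-p(z)\|^2 .
$$

Moreover, $\Phi(0)=\Psi(p(z),z)$ and

$$
\begin{aligned}
\nabla\Phi(h)&=\zeta(z+h)-w'(z+h)^\top\big(p(z+h)-p(z)\big)\\
&=\zeta(z)+\big(\zeta'(z)-w'(z)^\top p'(z)\big)h+o(\|h\|).
\end{aligned}
$$

Therefore

$$
\begin{aligned}
&|\Psi(p(z),z+h)-\Psi(p(z),z)-\zeta(z)^\top h|\\
&\qquad\le\tfrac12\big(\|\zeta'(z)\|+\|w'(z)\|\|p'(z)\|+\|p'(z)\|^2+o(1)\big)\|h\|^2 .
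\end{aligned}\tag{4.8}
$$

In particular, $\zeta(z)$ is the gradient at $z$ of the 1-Lipschitz function $\Psi(p(z),\cdot)$, so $\|\zeta(z)\|\le1$.

Since $(p(z),z)$ is not $\varepsilon$-regular, (4.7) and (4.8) show that every $z\in O$ satisfies at least one of

$$
\|p'(z)\|\ge\varepsilon/2,\qquad\|w'(z)\|\ge\varepsilon/2,\qquad\|\zeta'(z)\|\ge\varepsilon^2/2 .
$$

The values of $p$ lie in a ball of radius $W$, and those of $\zeta$ lie in the unit ball. By (3.4) and $W\ge\sqrt\ell$, the values of $w$ lie in a ball of radius $CW$. Three applications of Lemma 2.2(b) give the result. ∎

We can now prove the main theorem, which we state in the original units.

**Theorem 4.5.** *Consider the game (2.1)–(2.2) under Assumption 3.1, with $\delta$ and $\kappa$ given by (3.1). Let $Z$ be the set of $c\in\mathbb R^m$ for which the game does not have exactly one robust L/F Nash equilibrium. If $\delta=0$, then $Z$ is empty. If $\delta>0$ and the game has complexity at most $d$, then the following hold with a constant $C$ depending only on $d$.*

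(a) *There is a nonzero polynomial $q$ of degree at most $C$ such that every point of $Z$ is within distance $C\kappa^4\delta$ of the set $\{c\mid q(c)=0\}$.*

(b) *Every cube $Q\subset\mathbb R^m$ of side $\ell$ satisfies $\operatorname{vol}(Z\cap Q)\le C\kappa^4\delta\,\ell^{m-1}$.*

*Proof.* The case $\delta=0$ is contained in Theorem 3.4. Let $\delta>0$ and adopt the normalization (4.1). We first prove that

$$
\text{for every }c_0\in\mathbb R^m\text{ there is }c\notin Z\text{ with }\|c-c_0\|\le C\kappa^4. \tag{4.9}
$$

By Theorem 3.4, there is $z_0$ with $c_0=D^\top x_0-z_0$, where $x_0=\chi(0,z_0)$. Let $Q_0$ be the cube with center $z_0$ and side $\ell_0=C_0\kappa^4$, where $C_0\ge1$ will be chosen in terms of $d$. Put

$$
\varepsilon=\frac1{4\sqrt N\kappa},\qquad W=\kappa\big(\sqrt{Nm\ell_0}+4N\big).
$$

For each $\nu$, apply Lemma 4.4 to $Q_0$ and the ball $\mathbb B((\mathcal Ex_0)^\nu,W)$, and call the resulting set $S_\nu$. Since $N,m\le d$,

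$$
\sum_\nu\operatorname{vol}S_\nu\le C\kappa^2\sqrt{\ell_0}\,\ell_0^{m-1}=CC_0^{-1/2}\ell_0^m ,
$$

where $C$ does not depend on $C_0$. For large $C_0$, the set $Q_0\setminus\bigcup_\nu S_\nu$ thus has volume at least $\ell_0^m/2$. Its complexity is bounded independently of $C_0$. After increasing $C_0$ if necessary, Lemma 2.2(a) shows that it contains a closed cube of side $2(4N+9)$.

Let $\bar z$ be the center of this cube, and put $\bar x=\chi(0,\bar z)$ and $c=D^\top\bar x-\bar z$. Since $\|\bar z-z_0\|\le\sqrt m\,\ell_0/2$, inequality (3.7) gives $\|\bar x-x_0\|\le\sqrt{Nm\ell_0}$. Hence

$$
\mathbb B\big((\mathcal E\bar x)^\nu,4N\kappa\big)\subseteq\mathbb B\big((\mathcal Ex_0)^\nu,W\big)\qquad\text{for all }\nu .
$$

Proposition 4.3 therefore applies, and $c\notin Z$. Also, $\|c-c_0\|\le\|\bar x-x_0\|+\|\bar z-z_0\|\le C\kappa^4$. This proves (4.9).

Having exactly one equilibrium is a first-order condition on $c$. By (S1), $Z$ has bounded complexity. Let $q$ be the product of the nonzero polynomials in a description of $Z$ of bounded complexity, with $q=1$ if there are none. Then $q$ vanishes on the boundary of $Z$. If $c_0\in Z$, the segment from $c_0$ to the point $c$ in (4.9) meets that boundary. This proves (a).

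By (4.9), $Z$ contains no closed cube of side $2C\kappa^4$, so (b) follows from Lemma 2.2(a) applied to $Z\cap Q$. Returning to the original units multiplies distances between parameters by $\delta$. ∎

Case B with $\mathcal C=\mathbb R^m$ has $\delta=0$, so Theorem 4.5 contains [12, Theorem 4.3] with no additional hypothesis. Case A gives the following statement about the situation left aside in [12, Remark 4.1].

**Corollary 4.6.** *Suppose that each $X^\nu$ is a nonempty polytope, that $U^\nu$ and $V^\nu$ are closed Euclidean balls or compact boxes, and that Assumption 3.1(b) holds. Let leader $\nu$ anticipate that the follower minimizes*

$$
\tfrac12y^\top By+(c+v^\nu)^\top y-\sum_j(x^j)^\top D_jy
$$

*over a nonempty polyhedron, where $B\succeq\beta I$ and $\beta>0$. If $c$ is uniformly distributed on a cube of side $\ell$, then the game has exactly one robust L/F Nash equilibrium with probability at least*

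$$
1-C\Big(1+\frac{\|\mathcal E\|}\mu\Big)^4\frac{\rho\|D\|^2}{\beta\mu\ell}.
$$

*Here $\mathcal E$ is the off-diagonal block part of $\mathcal J$, and $C$ depends only on $N$, the dimensions, and the numbers of constraints.*

*Proof.* This is Case A, with $K=0$ and $L=1/\beta$. The response is Lipschitz in $v^\nu$ as well, so Assumption 3.1(c) holds. By (S1), the complexity is bounded in terms of the stated quantities. Apply Theorem 4.5(b). ∎

*Remark* 4.1. Theorem 4.5 holds for every $\mu>0$, and part (b) is informative when $\ell>C\kappa^4\delta$. In Case A, replacing $\mathcal J$ by $\tau\mathcal J$ leaves $C$ and $\kappa$ unchanged and divides $\delta$ by $\tau$. The sizes and positions of the uncertainty sets affect the polynomial $q$ but not the bounds.

*Remark* 4.2. The form (2.2) also covers several followers. Suppose that their anticipated joint strategy solves a variational inequality on $\mathcal Y_\nu(v^\nu)$ with mapping $F_\nu(y,v^\nu)+c-s$, where $F_\nu(\cdot,v^\nu)$ is continuous and strongly monotone with modulus $\beta$. Then again $K=0$ and $L=1/\beta$, and the theorem applies under its remaining assumptions.

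## 5. Examples

We give three examples on the sharpness of Theorem 4.5. Each belongs to Case A and has two leaders with scalar strategies, $H_\nu=\mu$, $E_{\nu j}=0$, and $\beta=1$. Thus $\kappa=1$. Linear terms in the leaders' costs are produced by singletons $U^\nu$, and additive constants are ignored.

The first two examples are quantitative versions of known phenomena: multiplicity at a kink of demand [20], and nonexistence caused by a constraint at the lower level [3, 17]. In both, $m=1$, $D_1=D_2=1$, and the follower minimizes $\frac12y^2+(c-s)y$ over $y\ge0$. Hence $y=(s-c)_+$. We shall have $\rho=1$ and $\delta=2/\mu$, and the complexity does not depend on $\mu$. We take $\mu\ge1$.

*Example* 5.1 (nonuniqueness). Let $X^1=X^2=[0,1]$ and

$$
\tilde\Theta_\nu(x)=\tfrac\mu2(x^\nu-1)^2+x^\nu(x^1+x^2-c)_+ .
$$

This function is convex in $x^\nu$ on $[0,1]$. When $x^1+x^2=c$, its left and right derivatives are $\mu(x^\nu-1)$ and $\mu(x^\nu-1)+x^\nu$. So every point with $x^1+x^2=c$ and $\mu/(\mu+1)\le x^1,x^2\le1$ is an equilibrium. There are thus infinitely many equilibria whenever $2\mu/(\mu+1)<c<2$. This interval has length $2/(\mu+1)\ge\delta/2$.

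*Example* 5.2 (nonexistence). Let $X^1=[0,1]$ and $X^2=[-1,0]$. Use the variables $b_1=1-x^1$ and $b_2=1+x^2$, both in $[0,1]$, and put $z=b_2-b_1-c$. Let the costs be

$$
\tilde\Theta_1=\tfrac\mu2b_1^2+(1-b_1)z_+,\qquad\tilde\Theta_2=\tfrac\mu2b_2^2-(1-b_2)z_+ .
$$

Suppose that $0<c\le1/(2\mu+4)$ and that $(b_1,b_2)$ is an equilibrium.

If $z<0$, local optimality forces $b_1=b_2=0$, and leader 2 has cost zero. The deviation $b_2=(1+c)/(\mu+2)$ then costs at most $c-(1+c)^2/(2\mu+4)<0$.

If $z=0$, then $b_2>0$, and leader 2 gains by decreasing $b_2$.

If $z>0$, then $b_2>b_1$, so $b_1<1$ and $b_2>0$. The first-order conditions give $(\mu+1)b_1\ge1+z$ and $(\mu+1)b_2\le1-z$, which contradicts $b_2>b_1$.

Hence there is no equilibrium on an interval of length $1/(2\mu+4)\ge\delta/12$.

A nonzero polynomial of degree at most $C$ in one variable has at most $C$ zeros. The two examples therefore show that $\delta$ cannot be replaced by $o(\delta)$ as $\delta\to0$ in either part of Theorem 4.5. This remains so if one asks only for existence or only for uniqueness.

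*Example* 5.3 (the complexity of the uncertainty sets matters). Let $\mu\ge60$, $h=1/\mu$, $m=2$, $X^\nu=[1,2]$, and $D_\nu=(1,-2)$. Then $\delta=20\sqrt5/\mu$. The anticipated follower minimizes $\frac12\|y\|^2+(c+v^\nu-s)^\top y$ subject to $y_2\ge0$, and

$$
V^1=V^2=\{(v,v)\mid v\in h\mathbb Z\cap[-10,0]\}.
$$

We show that $[0,1]^2\subseteq Z$.

Let $c\in[0,1]^2$ and $\sigma=x^1+x^2$. Then $z=s-c=(\sigma-c_1,-2\sigma-c_2)$, with $z_2\in[-9,-4]$. In scenario $v$,

$$
D_\nu y=z_1-v-2(z_2-v)_+=z_1-z_2-|z_2-v| .
$$

Let $\Lambda$ be the set of real $\sigma$ with $-2\sigma-c_2\in h/2+h\mathbb Z$. It is a translate of $(h/2)\mathbb Z$, and $\operatorname{dist}(z_2,h\mathbb Z)=h/2-2\operatorname{dist}(\sigma,\Lambda)$. With own cost $\frac\mu2(x^\nu-\frac32)^2$ and $e=c_2-c_1-h/2$, we obtain

$$
\tilde\Theta_\nu(x)=\tfrac\mu2\big(x^\nu-\tfrac32\big)^2+x^\nu(3\sigma+e)+2x^\nu\operatorname{dist}(\sigma,\Lambda).
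$$

The sum of the first two terms has second derivative $\mu+6$ in $x^\nu$. Its first derivative vanishes at $x^1=x^2=x^*$, where $x^*=(3\mu/2-e)/(\mu+9)$ satisfies $|x^*-\frac32|<\frac14$.

Consider the points with $\sigma\in\Lambda$ and $|x^\nu-x^*|<h/6$ for both leaders. They are feasible. They include a nondegenerate segment, because an open interval of length $2h/3$ meets $\Lambda$. At such a point, the first derivative above has absolute value at most $(\mu+9)h/6\le(\mu+6)h/4$. A feasible deviation by $\tau$ therefore changes the cost by at least

$$
\tfrac{\mu+6}2|\tau|\big(|\tau|-\tfrac h2\big)+2\operatorname{dist}\big(\tau,\tfrac h2\mathbb Z\big).
$$

This is nonnegative if $|\tau|\ge h/2$. Otherwise $|\tau|(\frac h2-|\tau|)\le\frac h2\operatorname{dist}(\tau,\frac h2\mathbb Z)$, and it is nonnegative because $(\mu+6)h/4\le2$. All these points are thus equilibria.

So $Z$ contains a fixed square although $\delta\to0$ as $\mu\to\infty$. Even with a single inequality constraint, no constant in Theorem 4.5 can serve for all compact uncertainty sets.

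## 6. Conclusion

We have extended the existence and uniqueness theorem of Hu and Fukushima to strongly convex followers with general convex constraints, for semialgebraic games satisfying Assumption 3.1. The conclusion holds for every parameter outside a neighborhood of width $C\kappa^4\delta$ of an algebraic hypersurface. Inside that neighborhood, an approximate equilibrium still exists and all exact equilibria lie near it. The order $\delta$ is optimal, and the constant must depend on the complexity of the uncertainty sets. We have not determined the best power of $\kappa$ or a practical value of $C$, and we do not know whether the strategy sets need to be semialgebraic.
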